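# Process Noise Adaption Can Make Extended Kalman Filter-based Training of Gaussian Single-Index Recurrent Networks Sample-Optimal

Claude

*Autonomous unpublished manuscript*

***Abstract*— Adapting the process noise covariance Q has been observed to accelerate extended Kalman filter training of recurrent neural networks. This paper proves such an acceleration and identifies its mechanism. The network is smooth, and its d-dimensional Gaussian inputs enter through one trainable unit weight vector. Its other weights are known, and the targets are noisy outputs of a network of the same form. Until a fixed budget is spent, Q is the outer product of the last weight correction, possibly weighted. Under an explicit inequality on the gradient noise and stated conditions on the network, the target noise, and the measurement covariance R, a suitably tuned filter has squared error O(d/k) after k patterns. This holds for large d, with any prescribed probability below one, from every initial weight; networks that are not even functions use one sign check. The order d/k is optimal under Gaussian noise. For a soft parity network of even length ℓ ≥ 4 with bounded noise, O(d) patterns suffice, whereas the same filter with Q = 0 and a random start learns nothing from $d^{\ell-1-\varepsilon}$ patterns.**

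***Index Terms*— Adaptive process noise, extended Kalman filter, information exponent, recurrent neural network, sample complexity.**

## I. Introduction

A recurrent neural network (RNN) carries a state from one input to the next. Its output can therefore depend jointly on many inputs while being uncorrelated with every small group of them. Such dependencies, of which parity is the classical example, are hard to learn by gradient descent [1]. The extended Kalman filter (EKF) is a standard alternative [2], [3]. Its behavior is governed by two artificial covariances, R for the measurement noise and Q for the process noise.

Wang and Huang [4] proposed adapting both. Their R grows with the squared error and the predicted output variance, and their Q is built from outer products of recent weight corrections. In their experiments, the adapted Q trained faster than a zero, constant, or decreasing Q. They left open a mathematical account of how the two covariances act together. The usual justification of the Q law, as an estimate of how fast the true weights drift, does not supply one, because the true weights do not drift.

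The objective here is to give such an account for a model in which the whole training run can be analyzed. Gaussian inputs of large dimension d enter a known recurrent core through one trainable unit vector. Sequences have a fixed length ℓ, and the targets are realizable up to noise. For variants of the laws of [4], three results are proved.

1. The R law bounds the total squared weight correction and creates no false minimum at positive correlation with the target (Theorem 1).
2. Under an inequality on the gradient noise and the side conditions of Theorem 2, the Q law gives squared error O(d/k) in one pass from every initial weight. It drains the information matrix along the unknown target direction and exhausts it within O(d) steps, even if the mean gradient is zero.
3. From a random start, small-gain filters with isotropic Q and with R fixed before each pattern need about $d^{\kappa-1}$ patterns, where κ ≥ 3 is the information exponent of the network. If the target carries no first-order information, adapting R alone still leaves a superlinear cost (Theorem 3).

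Section II reviews earlier work and sets up the model. Section III develops the two laws, and Section IV compares them with other noise settings. Section V treats parity, and Section VI discusses the scope. Two lemmas are proved in the Appendix.

## II. Preliminary

### A. Convergence Study in EKF Training

Earlier analyses give stationarity under boundedness and excitation conditions [5], stability under a bound on the linearization residual [4], [6], or local convergence [7]. Laws that build Q from state corrections are classical in filtering [8], [9]. These works do not bound the time needed to leave a plateau of the loss.

That time is well understood for stochastic gradient descent on single-index models. With step sizes up to order 1/d, it is about $d^{\kappa-1}$ for κ ≥ 3 and at least of order d log d for κ = 2 [10]. Sequence versions are studied in [11]. Reusing data or changing the loss can make the cost nearly linear [12], [13], and the limit of such label transformations is described by the generative exponent [14].

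Exactly linear cost is attained by spectral estimators [15], [16] and, for a truncated quadratic activation, by full-batch gradient descent [17]. The order d is thus known to be achievable, and the information matrix below is a weighted sample covariance of the kind used in [15], [16]. The new point is that the adaptive filter forms and exploits this matrix by itself. It needs no eigenvector computation, data reuse, or favorable initialization, and it continues to the optimal error rate.

### B. RNN Structure

A pattern is a sequence $X=[u(1),\dots,u(\ell)]\in\mathbb R^{d\times\ell}$. Starting from a known state $x(0)$, the network computes

$$x(j)=f\big(x(j-1),\,w^Tu(j)\big),\qquad 1\le j\le\ell, \tag{1}$$

where $|w|=1$. Its scalar output is a function of $x(\ell)$, and so has the form $F(X^Tw)$ with $F:\mathbb R^\ell\to\mathbb R$.

*Assumption 1:* F is nonconstant and bounded, with bounded derivatives of every order. The patterns $(X_k,y_k)$ are independent and identically distributed, X has independent N(0,1) entries, and

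$$y=F(X^T\theta)+\nu,\qquad |\theta|=1. \tag{2}$$

The noise ν is independent of X, with mean zero, variance σ², and all moments finite.

*Notation 1:* $\Pi_j$ is the projection onto Hermite polynomials of degree j in Gaussian $L^2(\mathbb R^\ell)$. The information exponent κ is the least j ≥ 1 with $\Pi_jF\ne0$. The error $\mathrm{dist}(w,\theta)$ is $\min_\pm|w\pm\theta|$ if F is even, and $|w-\theta|$ otherwise.

### C. EKF-Based Training Algorithm

As is usual for unit-norm states [18], the filter runs in tangent coordinates. It stores $w_k$, an orthonormal basis $V_k$ of $w_k^\perp$, and a covariance $P_k$ of order d − 1. The index k is omitted when no confusion arises. With $\hat z=X^Tw$,

$$e=y-F(\hat z),\qquad h=V^TX\nabla F(\hat z),\qquad s=h^TPh,\qquad B=R+s, \tag{3}$$

$$\Delta=\frac{Phe}{B},\qquad P_{k+1}=P-\frac{Phh^TP}{B}+Q. \tag{4}$$

The frame (w, V) is then rotated through the angle |Δ|, from w toward VΔ.

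*Notation 2:* Put $m=\theta^Tw$, $t=V^T\theta$, $\tau=\operatorname{tr}P$, and $D=\operatorname{tr}P^2$. $\mathbb E_k$ is the expectation given the history before pattern k. The positive constants c and K, and those in O(·), depend only on F, the law of ν, and the quantities r, b, q, $K_0$ introduced below. They may change from line to line. Matrix errors are in operator norm.

The rotation gives $|m_{k+1}-m|\le|\Delta|$ and

$$m_{k+1}=m\cos|\Delta|+t^T\Delta\,\frac{\sin|\Delta|}{|\Delta|}=m+t^T\Delta+O(|\Delta|^2),\qquad t_{k+1}=t-m\Delta+O(|\Delta|^2). \tag{5}$$

*Remark 1:* Given the history, $\hat z$ and $Y=V^TX$ are independent standard Gaussian arrays. Moreover, $h=Y\nabla F(\hat z)$, $z:=X^T\theta=m\hat z+Y^Tt$, and $m^2+|t|^2=1$.

## III. Adaptive Training Algorithm Development

### A. R Adaption Law

For r > 0 and b ≥ 0, set

$$R=\max\{r+be^2,\;3s\}. \tag{6}$$

Both the squared error and the floor 3s come from [4]. Error-dependent covariances also appear in robust filtering [19]. For b = 0, R is constant unless the floor acts.

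*Assumption 2:* $r>3b\sigma^2$, and one of the following holds.

1. b > 0 and the characteristic function of ν is positive, as for Gaussian, Laplace, logistic, or zero noise.
2. b = 0 and ν is bounded.

In both cases $|e|/B\le K$ and $e^2/B\le K$.

*Notation 3:* Put $\rho(e)=\int_0^e v\,dv/(r+bv^2)$ and $\Phi(m)=-\mathbb E\rho(y-F(X^Tw))$, which depends on w only through m. Put also $A=\mathbb E[(r+b\nu^2)^{-1}]\,\mathbb E|\nabla F(z)|^2$.

**Theorem 1:** Under Assumptions 1 and 2, the law (6) has the following properties.

(a) If $P_0\succ0$ and all $Q_k\succeq0$, then $P_k\succ0$ and

$$c|\Delta_k|^2\le\frac{|Ph|^2}{B}=\tau_k-\tau_{k+1}+\operatorname{tr}Q_k\le\frac{\tau_k}{4}. \tag{7}$$

(b) On [−1, 1],

$$\Phi(m)=\Phi(0)+\sum_{j\ge1}a_jm^j,\qquad a_j\ge0,\qquad A<2\Phi'(1)<\infty. \tag{8}$$

For b = 0, $a_j=\|\Pi_jF\|^2/r$. For b > 0, $a_j=0$ if and only if $\mathbb E[H(z)\mid F(z)]=0$ for every Hermite polynomial H of degree j.

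*Proof:* Part (a) follows from $P-Phh^TP/B=(P^{-1}+hh^T/R)^{-1}$, together with $e^2/B\le K$, $|Ph|^2\le\tau s$, and $s/B\le1/4$.

For b = 0, the expansion in (b) is Mehler's formula. For b > 0, use the Schoenberg-type representation [20]

$$\rho(e)=\frac1{2b}\int_{\mathbb R}(1-\cos\omega e)\,\exp\!\big(-|\omega|\sqrt{r/b}\big)\frac{d\omega}{|\omega|}.$$

Let $\phi_\nu$ be the characteristic function of ν. Mehler's formula, applied to $\exp(i\omega F)$, gives

$$a_j=\frac1{2b}\int_{\mathbb R}\phi_\nu(\omega)\,\|\Pi_j\exp(i\omega F)\|^2\exp\!\big(-|\omega|\sqrt{r/b}\big)\frac{d\omega}{|\omega|}\ge0.$$

The criterion for $a_j=0$ follows from uniqueness of Fourier transforms.

Since $\sum_jj\|\Pi_jG\|^2=\mathbb E|\nabla G|^2$, both cases give $\Phi'(1)=\mathbb E\rho''(\nu)\,\mathbb E|\nabla F|^2$. Hence

$$\frac{2\Phi'(1)-A}{\mathbb E|\nabla F|^2}=\mathbb E\frac{r-3b\nu^2}{(r+b\nu^2)^2}\ge(r-3b\sigma^2)\,\mathbb E(r+b\nu^2)^{-2}>0,$$

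because both factors are nonincreasing in ν². ■

*Notation 4:* n is the least j with $a_j>0$. For b = 0, n = κ.

### B. Q Adaption Law

Let $q(y,\hat z)\ge0$ be bounded and continuous. Given a budget β and a deadline N, set

$$Q_k=\begin{cases}q(y_k,\hat z_k)\,\Delta_k\Delta_k^T,&k<T,\\0,&k\ge T,\end{cases}\qquad T=\min\Big(N,\ \min\Big\{k:\sum_{j<k}|\Delta_j|^2\ge\beta\Big\}\Big). \tag{9}$$

*Remark 2:* For q ≡ 1 and k < T, this is the law of [4] with window one, in the positive semidefinite form of [9], which omits a difference of covariances. The weight q and the switch-off are additions made here.

Put $\lambda=(1-qe^2/B)/B$, with q read as zero for k ≥ T. Then

$$P_{k+1}=P_k-\lambda Phh^TP,\qquad P_{k+1}^{-1}=P_k^{-1}+\frac{\lambda}{1-\lambda s}hh^T. \tag{10}$$

A pattern with a large error can therefore remove information.

*Notation 5:* Let $\lambda^\circ$ be the value of λ at s = 0. At m = 0, where z and $\hat z$ are independent, define

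$$A_\parallel=\mathbb E\big[\lambda^\circ\,(z^T\nabla F(\hat z))^2\big],\qquad A_\perp=\mathbb E\big[\lambda^\circ\,|\nabla F(\hat z)|^2\big].$$

These are the rates at which an untrained filter gains information along θ and across it. They do not depend on d. The gradient-noise condition is

$$A_\parallel<\min(0,A_\perp). \tag{11}$$

The filter starts from $P_0=p_0I$ with $p_0=\beta_0/d$, and the deadline is $N=\lceil2/(p_0|A_\parallel|)\rceil$. If F is not even, one sign check is made at step $N_1=N+d$. It draws d extra patterns and replaces (w, V) by (−w, −V) if −w has the smaller total loss ρ on them.

**Theorem 2:** Let Assumptions 1 and 2 and condition (11) hold. If b = 0, let κ be even. For every δ > 0 there are β, $\beta_0$, C, and $d_0$ with the following property. For all $d\ge d_0$ and all unit vectors θ and $w_0$, the filter with laws (6) and (9) admits an event $\mathcal G$ of probability at least 1 − δ such that

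$$\mathbb E\big[\mathrm{dist}(w_k,\theta)^2\,\mathbf 1_{\mathcal G}\big]\le\frac{Cd}{k}\qquad\text{for every }k\ge1. \tag{12}$$

The constant $\beta_0$ may be taken arbitrarily small. If n = 1, the conclusion holds under Assumptions 1 and 2 alone, with N = 0.

The proof uses the following estimates.

**Lemma 1:** Let Assumption 1 hold. In (a) and (b), assume also Assumption 2, the law (6), and τ ≤ c.

(a) $\mathbb E_k|\Delta|^j+\mathbb E_k|Ph|^j\le KD^{j/2}$ for j ≤ 4. There is a scalar $\Psi_k$ with

$$\mathbb E_k\Delta=\Psi_kPt+O(D),\qquad |\Psi_k-\Phi'(m)|\le K\tau|m|^{n-1}.$$

(b) Let f be one of $1/B$, $1/R$, $e^2/B^2$, $\lambda$, $\lambda/(1-\lambda s)$, and let $f^\circ$ be its value at s = 0. Then |f| ≤ K and

$$\mathbb E_k[fhh^T]=f_\perp(m)I+\big(f_\parallel(m)-f_\perp(m)\big)\frac{tt^T}{|t|^2}+O(\tau).$$

Here $f_\perp=\mathbb E[f^\circ|\nabla F(\hat z)|^2]$ and $f_\parallel=\mathbb E[f^\circ(\zeta^T\nabla F(\hat z))^2]$, where $z=m\hat z+\sqrt{1-m^2}\,\zeta$ and ζ is an independent standard Gaussian vector. Both functions are continuous and independent of d, and they agree at m = ±1.

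(c) Fix i and 0 < η < 1. Let $f_j$ be scalars with $|f_j|\le K$ that are known after pattern j. With probability at least $1-2\exp(-d)$, for all k ≥ i,

$$\Big\|\sum_{j=i}^{k-1}\big(f_jh_jh_j^T-\mathbb E_j[f_jh_jh_j^T]\big)\Big\|\le\eta(k-i)+Kd/\eta.$$

*Proof of Theorem 2:* Constants η, 1/M, ε, β, $\beta_1$, $\beta_0$ are chosen in this order, each small enough in terms of δ and its predecessors. Then d is taken large. An event is called *likely* if these choices make its failure probability at most δ/10. Fewer than ten such events are used.

By (7) and (9), $\sum_k\operatorname{tr}Q_k\le K\beta$ and $\tau_k\le K\beta$ on every run, so Lemma 1 always applies. Part (b) gives $cD\le\mathbb E_k[|Ph|^2/B]\le KD$. Put $W_k=\beta$ for k < T and $W_k=\tau_k$ for k ≥ T. Summing (7) yields, also when k is a stopping time,

$$\sum_{j\ge k}|\Delta_j|^2\le KW_k,\qquad \mathbb E_k\sum_{j\ge k}D_j\le KW_k. \tag{13}$$

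By (5) and Lemma 1(a),

$$m_{k+1}-m_k=\Psi_k\,t^TPt+\xi_k,\qquad \xi_k=t^T(\Delta-\mathbb E_k\Delta)+O(D+|\Delta|^2). \tag{14}$$

By (8), $|\Phi'(m)|\ge c|m|^{n-1}$ on [−2ε, 1]. On this interval, therefore, $\Psi_k=(1+O(\beta))\Phi'(m_k)$.

If b > 0 and $a_2=0$, Theorem 1(b) gives $A_\parallel=A_\perp$, contrary to (11). So under the hypotheses, n is even or equal to one.

*Case 1: n is even.* Then $m_k\Psi_k\ge0$ whenever $|m_k|\le\varepsilon$. Steps 1–4 concern the filter without the sign check, which agrees with the actual filter until $N_1$.

Let $S_0$ be the first k at which one of the following occurs:

- $|m_k|\ge\varepsilon$;
- $|t_k-t_0|>\eta$;
- the bound of Lemma 1(c) fails for i = 0 and $f=\lambda/(1-\lambda s)$.

The last of these is likely never to occur. Put

$$S=\min\big(S_0,\ \min\{k\ge T:\tau_k\le\beta_1\}\big).$$

If $|m_0|\ge\varepsilon$, then S = 0 and (19) below is immediate. Otherwise let $v_0=t_0/|t_0|$ and $\mathcal A=A_\perp I+(A_\parallel-A_\perp)v_0v_0^T$.

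*Step 1: Information runs out in one direction.* Let $k\le T$ and $k<S_0$. Since $k\le K/p_0$ and $d\le\eta^2/p_0$, (10) and Lemma 1 give

$$p_0P_k^{-1}=I+kp_0\mathcal A+O(\eta). \tag{15}$$

The left side is positive definite. Testing on $v_0$ gives $kp_0|A_\parallel|\le1+K\eta$, so k < N. In particular, if $T<S_0$, the budget has been spent.

By (11), the same bound gives $1+kp_0A_\perp\ge c$. The block of (15) on $v_0^\perp$ is thus at least cI, and the off-diagonal block is O(η). Block inversion yields

$$P_k=p\,vv^T+P',\qquad |v-v_0|\le K\eta,\qquad 0\preceq P'\preceq Kp_0I,\qquad p\ge p_0/2. \tag{16}$$

It follows that $\|P_k\|\le K\,t_k^TP_kt_k$.

*Step 2: The budget accumulates in P.* For $k<\min(T,S_0)$, we have $\mathbb E_k[\lambda hh^T]=\mathcal A+O(\eta)$ and $v^T\mathcal Av\le-c$. By (10) and (16),

$$\mathbb E_k(\tau_{k+1}-\tau_k)\ge cp^2-Kpp_0-Kdp_0^2,\qquad D\le Kp^2+Kdp_0^2.$$

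So there is a constant $c_1>0$ such that $\tau_{k+1}-\tau_k-c_1|\Delta_k|^2$ has conditional mean at least $-Kdp_0^2$. These lower bounds sum to at least $-K\beta_0$.

The conditional variances are at most $KD^2\le K\beta^2D$. By (13), their expected sum is at most $K\beta^3$. Chebyshev's inequality shows that, outside an event of probability Kβ,

$$T<S_0\quad\Longrightarrow\quad\tau_T\ge c_1\beta/2. \tag{17}$$

*Step 3: The dominant direction stays aligned.* Let $T\le k<S$, and take v from (16) at time T. Since $P_k\preceq P_T$, the compression of $P_k$ to $v^\perp$ has trace at most $K\beta_0\le\eta\tau_k$. Also $|t_k-v/|v||\le K\eta$. Therefore

$$t^TPt\ge\tau/2,\qquad \tau^2/4\le|Pt|^2\le D\le\tau^2. \tag{18}$$

Together with (13), this gives $\mathbb E(S-T)_+\le K\beta/\beta_1^2$. So $S\le N_1$ is likely.

The bound $\|P\|\le Kt^TPt$ now holds for all k < S. For these k, (14) gives

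$$\mathbb E_k(m_{k+1}^2-m_k^2)\ge c\,m_k\Psi_k\|P_k\|-KD_k.$$

Since $|m_k|\le\varepsilon+K\sqrt\beta$ for k ≤ S, summation yields $\mathbb E\sum_{k<S}m_k\Psi_k\|P_k\|\le K(\varepsilon^2+\beta)$. By (5),

$$t_{k+1}-t_k=-m\Psi_kPt-m(\Delta-\mathbb E_k\Delta)+O(D+|\Delta|^2).$$

The martingale part has total variance at most Kβ. Hence $\mathbb E|t_S-t_0|\le K(\varepsilon^2+\sqrt\beta)$, and $|t_S-t_0|\le\eta$ is likely.

*Step 4: The weight leaves the plateau.* This step is a quantitative form of the avoidance of unstable equilibria [21]. It uses a barrier function, in the spirit of small-ball bounds for controlled martingales [22]. Let

$$U(m,\tau)=\tau^{-\alpha}\exp(-\gamma m^2/\tau).$$

For $T\le k<S$, write $\dot m$ and $\dot\tau$ for the one-step increments. For $f=e^2/B^2$, both $f_\parallel(0)$ and $f_\perp(0)$ are positive, because F is nonconstant. Lemma 1, (7), and (18) thus give

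$$\mathbb E_k\dot m=\Psi_kt^TPt+O(\tau^2),\qquad \mathbb E_k\dot m^2=g_1\tau^2,\qquad \mathbb E_k|\dot m|^3\le K\tau^3,$$

$$\mathbb E_k\dot\tau=-g_2\tau^2,\qquad \mathbb E_k\dot\tau^2\le K\tau^4,\qquad -\tau/4\le\dot\tau\le0,$$

with $g_1,g_2\in[c,K]$.

The derivatives of U up to order three satisfy $|\partial_m^i\partial_\tau^jU|\le K\tau^{-\alpha-i/2-j}$ for all m. Also $\Psi_k\,\partial_mU\le0$. With $u=m^2/\tau$, Taylor's formula gives

$$\mathbb E_kU_{k+1}-U_k\le\tau U\big[g_1(2\gamma^2u-\gamma)+g_2(\alpha-\gamma u)\big]+K\tau^{3/2-\alpha}.$$

Fix γ ∈ (0, 1], and then α ∈ (0, 1/4], so that $2\gamma g_1\le g_2$ and $\alpha g_2\le\gamma g_1$ over the whole range of $g_1$ and $g_2$. The bracket is then nonpositive. By concavity, $\tau^{1/2-\alpha}$ decreases in conditional mean by at least $c\tau^{3/2-\alpha}$. So $U+K\tau^{1/2-\alpha}$ is a nonnegative supermartingale between T and S.

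If $T<S_0$ and $\tau_T\ge c_1\beta/2$, this supermartingale starts below $K\beta^{-\alpha}$. If moreover $S<S_0$ and $|m_S|<M\sqrt{\beta_1}$, then $3\beta_1/4\le\tau_S\le\beta_1$, and it ends above $\beta_1^{-\alpha}\exp(-2\gamma M^2)$. This has probability at most $K\exp(2\gamma M^2)(\beta_1/\beta)^\alpha$, which is small.

On the likely events of Steps 1–4, therefore, $S\le N_1$ and

$$|m_S|\ge\mu,\qquad W_S\le K\mu^2/M^2. \tag{19}$$

Here μ = ε if $S=S_0$, and $\mu=M\sqrt{\beta_1}\le\varepsilon$ otherwise.

*Case 2: n = 1.* Now $\Psi_k\ge c$ whenever $m_k\ge-2\varepsilon$. Take S = 0 and μ = ε. The second bound in (19) holds.

The remaining steps apply to both cases.

*Step 5: The weight approaches θ.* By (13), (14), and Doob's inequality,

$$\mathbb E_S\sup_k\Big|\sum_{S\le j<k}\xi_j\Big|\le K\sqrt{W_S}\le K\mu/M.$$

It is thus likely that, after S, every $|\Delta_k|$ and every sum of consecutive $\xi_j$ is at most ημ/8 in absolute value.

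This gives a barrier property. Suppose that $\Psi_k\ge0$ whenever $m_k\in[a-\eta\mu/4,\,a]$. Then, once m ≥ a, filter steps never take m below a − ημ/4. To see this, sum (14) from the step after the last visit to [a, 1]. The mirror statement also holds.

In Case 1, the barrier property gives $|m_{N_1}|\ge3\mu/4$. If F is even, replace θ by −θ if necessary, so that $m_{N_1}>0$.

If F is not even, some $a_j$ with odd j is positive. Otherwise F, or every $\exp(i\omega F)$, would be even. The loss differences in the sign check are bounded and have mean $2\sum_{j\text{ odd}}a_jm^j$. By Hoeffding's inequality, the check is likely to select the positive sign whenever |m| ≥ 3μ/4.

After $N_1$, the barrier property therefore keeps m ≥ μ/2 in Case 1 and m ≥ −2ε in Case 2. In both cases, $\Psi_k$ stays above a positive constant independent of d. Since Q ⪰ 0, Lemma 1 makes it likely that, for all k,

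$$P_k^{-1}\preceq P_0^{-1}+\sum_{j<k}h_jh_j^T/R_j\preceq K(k+d/\beta_0)I.$$

While m ≤ 1 − η, the drift in (14) is then at least a constant times $1/(k+d/\beta_0)$. These lower bounds sum to more than 3 by a step $N_2$ that is a fixed multiple of d. So m exceeds 1 − η by that step, and $m_k\ge1-2\eta$ for all $k\ge N_2$.

*Step 6: The rate.* After $N_2$, the information increments are $hh^T/R$. By Lemma 1(b), their conditional mean is AI + o(1), where o(1) → 0 as η → 0. By Lemma 1(c), it is likely that $P_k^{-1}=k(AI+o(1))$ for all $k\ge N_3$, where $N_3$ is a larger fixed multiple of d.

Let $\mathcal G_k$ be the event that this estimate and m ≥ 1 − 2η hold at all steps from $N_3$ to k. Put $\mathcal G=\bigcap_k\mathcal G_k$, so that $\Pr(\mathcal G)\ge1-\delta$.

By (8), one can fix χ with $1<\chi<2\Phi'(1)/A$ before choosing η. Since $|t|^2=(1+m)(1-m)$ and $D\le Kd/k^2$ on $\mathcal G_k$, (14) shows that $E_k=\mathbb E[(1-m_k)\mathbf 1_{\mathcal G_k}]$ satisfies

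$$E_{k+1}\le(1-\chi/k)E_k+Kd/k^2.$$

Induction gives $E_k\le Cd/k$ for $k\ge N_3$. As $|w-\theta|^2=2(1-m)$, (12) follows for these k. For $k<N_3$ it holds after C is enlarged. ■

*Remark 3:* Under Gaussian noise with σ > 0, the order in (12) cannot be improved. The relative entropy between the laws of k patterns under θ and θ′ is at most $Kk|\theta-\theta'|^2$. For k ≥ d, apply Fano's inequality to a packing of a spherical cap of radius $c\sqrt{d/k}$. Every estimator then has squared error at least cd/k, with probability at least 1/2, for some θ.

**Corollary 1:** Under Assumptions 1 and 2, condition (11) can be met as follows.

(a) Suppose that $\Pi_2F=0$ and

$$\operatorname{tr}\Big(\mathbb E\big[F(z)^2(zz^T-I)\big]\,\mathbb E\big[\nabla F\,\nabla F^T\big]\Big)>0. \tag{20}$$

There is $c_F>0$ such that, for each $0<r<\sigma^2+c_F$, the unweighted law q ≡ 1 satisfies (11) for all sufficiently small b ≥ 0.

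(b) For independent y and $\hat z$, put $\Gamma=\nabla F(\hat z)^T\,\mathbb E[zz^T-I\mid y]\,\nabla F(\hat z)$. If Γ is not almost surely zero, some weight q satisfies (11).

*Proof:* In (a), dominated convergence shows that $r^2(A_\perp-A_\parallel)$ tends to $\mathbb E[e^2\Gamma]$ as b ↓ 0. When e² is expanded, $\Pi_2F=0$ leaves only the term in (20). Likewise,

$$r^2A_\parallel\to(r-\sigma^2)\,\mathbb E|\nabla F|^2-\mathbb E\big[(F(z)-F(\hat z))^2(z^T\nabla F(\hat z))^2\big].$$

The last expectation is positive, which defines $c_F$.

In (b), Γ has mean zero, so it is positive with positive probability. Level sets of F have measure zero where ∇F ≠ 0, so e ≠ 0 almost surely on {Γ > 0}. Approximating the indicator of this set gives a bounded continuous $q_0\ge0$ with $\mathbb E[q_0\rho'(e)^2\Gamma]>0$. For $q=Lq_0$, both $A_\parallel-A_\perp$ and $A_\parallel$ are at most $K-L\,\mathbb E[q_0\rho'(e)^2\Gamma]$, with K independent of L. This is negative for large L. ■

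*Remark 4:* For ℓ = 1 and b > 0, the hypothesis of (b) is equivalent to $a_2>0$, because $\phi_\nu$ never vanishes. With a suitable weight, Theorem 2 then covers every F in Assumption 1 whose generative exponent is at most two. For larger exponents, statistical-query and low-degree lower bounds are superlinear [14].

## IV. Comparison With Other Noise Settings

### A. Training Setup

The baselines of [4] take Q to be a zero, constant, or decreasing multiple of the identity. More generally, let

$$P_0=p_0I,\qquad Q_k=\vartheta_kI,\qquad 0<p_0\le K_0/d,\qquad 0\le\vartheta_k\le K_0/d^2, \tag{21}$$

where $K_0$ is any constant and $\vartheta_k$ may depend on the data seen so far. This small-gain scaling keeps s of order at most R, which the stability requirement R > 3s of [4] also demands. The initial weight is uniform on the sphere.

### B. Training Without the Q Adaption Law

**Theorem 3:** Under Assumption 1 and the setup (21), $\max_{k\le k_d}|m_k|\to0$ in probability as d → ∞ in the following cases.

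(a) κ ≥ 3, each $R_k\in[1/K_0,K_0]$ is chosen before pattern k is seen, and $k_d=d^{\kappa-1-\varepsilon}$ with 0 < ε < 1.

(b) R follows (6), Assumption 2 holds with b > 0, $a_1=0$, and $k_d=cd\log d$. If Q ≡ 0, one may take $k_d=d^{1+c}$.

**Lemma 2:** Put $p_k=\|P_k\|$. In both cases, with probability tending to one, $cp_kI\preceq P_k$ and $p_k\le K/d$ for all k up to any fixed power of d. If Q ≡ 0, then also $p_k\le K/(k+d)$.

*Proof of Theorem 3:* Stop the process when a bound of Lemma 2 first fails, and write $p=p_k$. In every conditional $L^j$ norm, $t^T\Delta=O(p)$ and $|\Delta|^2=O(dp^2)$.

*Case 1: Part (a).* Put $\mu=d^{-1/2+\varepsilon/(2\kappa)}$, and stop also when |m| > μ. The function $G=t^TPh/(R+s)$ is odd in Y, so

$$\mathbb E_k[t^T\Delta]=\mathbb E_k\big[(F(z)-\mathbb EF)\,G\big].$$

The function $F-\mathbb EF$ has no Hermite component of degree below κ. The right side is therefore at most $K\|\nabla_z^\kappa G\|_{L^2}$ in absolute value, where the part of X orthogonal to θ is held fixed.

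An ith derivative of h in z has the form $m^iYf_1(\hat z)+m^{i-1}tf_2(\hat z)$, with $f_1$ and $f_2$ bounded. Since $p\le K/d\le K\mu^2$, ith derivatives of $t^TPh$ are $O(p\mu^{i-1})$ and those of s are $O(\mu^i)$, in every $L^j$. The product and chain rules give

$$|\mathbb E_k[t^T\Delta]|\le Kp\mu^{\kappa-1}. \tag{22}$$

With probability at least c, we have |e| ≥ c and $cd\le|h|^2\le Kd$. Lemma 2 then gives $\mathbb E_k|\Delta|^2\ge cdp^2$, and so $\mathbb E_k(1-\cos|\Delta|)\ge cdp^2$.

Fix an integer j; constants may now depend on it. By (5), the increment of m is

$$t^T\Delta-m(1-\cos|\Delta|)+O\big(|t^T\Delta|\,|\Delta|^2\big).$$

Taylor's formula and (22) yield

$$\mathbb E_k\big(m_{k+1}^{2j}-m^{2j}\big)\le-cdp^2m^{2j}+Kp\mu^{\kappa-1}|m|^{2j-1}+Kp^2m^{2j-2}+Kp^{2j}.$$

By Young's inequality, the right side is at most $K\mu^{2j+2\kappa-4}/d+Kd^{-j-1}$. Since $\mathbb Em_0^{2j}\le Kd^{-j}$, the probability that the stopped |m| exceeds μ by step $k_d$ is at most

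$$Kk_d\,\mu^{2\kappa-4}/d+K(1+k_d/d)(d\mu^2)^{-j}.$$

The first term equals $Kd^{-2\varepsilon/\kappa}$, and the second tends to zero for large j.

*Case 2: Part (b).* Write $t^T\Delta=t^TPYg$ with $g=(e/B)\nabla F(\hat z)$. The factor e/B is bounded and Lipschitz in (e, s).

Let $z^\circ$ be an independent copy of z, and put $X^\circ=X+\theta(z^\circ-z)^T$. This array is standard Gaussian and independent of (y, z). Define $\hat z^\circ$, $Y^\circ$, and $g^\circ$ from $X^\circ$ and the original y. Then $\|g-g^\circ\|_{L^2}\le K(|m|+p)$, and

$$t^TPYg^\circ=t^TPY^\circ g^\circ+(t^TPt)\big(z-m\hat z^\circ-Y^{\circ T}t\big)^Tg^\circ.$$

The terms containing $Y^\circ$ have mean zero because $g^\circ$ is even in $Y^\circ$. The term containing z has mean zero because $a_1=0$ gives $\mathbb E[z\mid y]=0$. Thus $|\mathbb E_k[t^T\Delta]|\le Kp(|m|+p)$, and (5) implies

$$\mathbb E_k\big(m_{k+1}^2+1/d\big)\le(1+Kp_k)\big(m_k^2+1/d\big).$$

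By Lemma 2, the product of the factors $1+Kp_k$ up to $k_d$ is at most $\sqrt d$ if the constant in $k_d$ is small. Since $\mathbb Em_0^2=1/d$, the maximal inequality for nonnegative supermartingales gives the claim. ■

## V. Case Study in Parity Modeling

### A. Network Structure

Consider the gated unit

$$x(j)=x(j-1)\tanh\big(w^Tu(j)\big),\qquad x(0)=1, \tag{23}$$

with output $x(\ell)$ and ℓ ≥ 3. The sign of the output records the parity of the number of inputs on the negative side of a hyperplane. The vector w is the only weight of this network.

### B. Effect of the R and Q Adaption Laws

**Corollary 2:** Let the data for (23) satisfy Assumption 1, and take q ≡ 1 and $0<r<\sigma^2+c_F$. The lower bounds below refer to a uniformly random start.

(a) Let ℓ be even, ν bounded, and b = 0. With the law (9), tuned as in Theorem 2, the bound (12) holds. The same filter with Q ≡ 0 has vanishing correlation with θ throughout the first $d^{\ell-1-\varepsilon}$ steps, for each 0 < ε < 1.

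(b) Let ν be Gaussian, and let b > 0 be small enough. With the law (9), the bound (12) holds for every ℓ ≥ 3. Under (21), the correlation remains vanishing for $d^{\ell-1-\varepsilon}$ steps if R is constant. If R follows (6), it does so for cd log d steps, and for $d^{1+c}$ steps when Q ≡ 0.

*Proof:* Here $F(z)=\prod_j\tanh z_j$. Each factor is odd with a nonzero linear Hermite coefficient, so κ = ℓ and $\Pi_2F=0$. Changing the signs of two coordinates preserves F, so $a_1=0$. Moreover,

$$\mathbb E\big[F^2(zz^T-I)\big]=(\mathbb E\tanh^2z_1)^{\ell-1}\operatorname{Cov}(\tanh^2z_1,z_1^2)\,I\succ0.$$

Hence (20) holds, and Corollary 1 and Theorem 2 give (12). The lower bounds in (b) follow from Theorem 3.

In (a), Q ≡ 0 gives $s\le\beta_0|h|^2/d$. For small $\beta_0$, the floor in (6) then acts with probability at most exp(−cd) per step. With probability tending to one, the run coincides for $d^\ell$ steps with that of the filter with R ≡ r, and Theorem 3(a) applies. ■

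## VI. Discussion and Conclusion

In this model the two covariances have separate roles. Through (7), the R law makes every weight correction consume covariance, so the total squared correction is limited by the initial covariance and the injected process noise. The Q law decides where that noise goes. Under (11), it collects along the target direction until the gain there has grown from order 1/d to order one. This takes O(d) steps regardless of the initial correlation, which is why no logarithm appears. Corollary 2(a) shows that the resulting acceleration can be an arbitrarily large power of d, with Q as the only change.

The results have a limited scope. One weight vector is trained, the inputs are Gaussian, and the state is reset for each sequence. The constants are not optimized and may grow quickly with ℓ. The lower bounds cover only the scaling (21). Nothing is proved for the literal laws of [4], for longer windows, or for a Q law that is never switched off. Networks with several trainable input vectors and unknown recurrent weights remain open.

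## Appendix

*Proof of Lemma 1:* Write $h=|\nabla F(\hat z)|\,g$, where g is standard Gaussian and independent of $\hat z$.

*Part (a).* The moment bounds follow from $|e|/B\le K$. The variable $g^TPg$ has mean τ and variance 2D. For small τ, the floor in (6) therefore acts with probability at most KD, and $\mathbb E_k(s-\tau|\nabla F|^2)^2\le KD$. By the Cauchy–Schwarz inequality,

$$\mathbb E_k\Delta=P\,\mathbb E_k[\psi h]+O(D),\qquad \psi=\frac{e}{r+be^2+\tau|\nabla F(\hat z)|^2}=\rho'(e)+\tau\psi_1(y,\hat z).$$

The function $\psi_1$ has bounded derivatives of every order on the range of its arguments, uniformly in τ.

Differentiating $\Phi(\theta^Tw)$ along the sphere gives $\mathbb E_k[\rho'(e)h]=\Phi'(m)t$. Gaussian integration by parts in Y gives $\mathbb E_k[\psi_1h]=J(m)t$, where

$$J(m)=\mathbb E\big[\nabla_z\{\psi_1(F(z)+\nu,\hat z)\}^T\nabla F(\hat z)\big].$$

Each derivative in m inserts the operator $\nabla_z\cdot\nabla_{\hat z}$ under the expectation, so J has bounded derivatives. At m = 0, every term of $J^{(i)}$ contains a Hermite coefficient of degree i + 1 of a function of F(z). When b = 0, that function is affine. By Theorem 1(b), $J^{(i)}(0)=0$ for i + 1 < n. Thus $|J(m)|\le K|m|^{n-1}$, and $\Psi_k=\Phi'(m)+\tau J(m)$ has the stated property.

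*Part (b).* Since $1-\lambda s\ge3/4$, each listed f is bounded and satisfies $|f-f^\circ|\le Ks$. Also $\|\mathbb E_k[s\,hh^T]\|\le K\tau$. With $\zeta=Y^Tt/|t|$, the component of h along t is $\zeta^T\nabla F(\hat z)$. Given $(\hat z,\zeta,\nu)$, the rest of h is a centered isotropic Gaussian vector with variance $|\nabla F(\hat z)|^2$ per coordinate. This proves the formula. Continuity follows by dominated convergence. At m = ±1, $f^\circ$ does not involve ζ, so $f_\parallel=f_\perp$.

*Part (c).* For a unit vector v, the centered variable $Z_j=f_j(v^Th_j)^2-\mathbb E_j[f_j(v^Th_j)^2]$ satisfies $\mathbb E_j\exp(uZ_j)\le\exp(Ku^2)$ for |u| ≤ c. Ville's inequality gives $|\sum_{j=i}^{k-1}Z_j|\le Ku(k-i)+4d/u$ for all k, outside an event of probability $2\exp(-4d)$. Take u = cη and a union bound over a 1/4-net of at most $9^d$ points. ■

*Proof of Lemma 2:* The first task is to show that $cI\preceq\mathbb E_k[hh^T/R]\preceq KI$.

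*Case I: R is chosen in advance.* The bounds are immediate.

*Case II: R follows (6).* The quantity dτ increases by at most $K_0$ per step. Suppose that τ ≥ L ≥ 1. By the Paley–Zygmund and Markov inequalities, the events s ≥ cτ, e² ≤ K, and |h|² ≤ Kd hold together with a probability $c_2>0$ independent of L. When they do,

$$|Ph|^2/B\ge s^2/(|h|^2B)\ge cL/d.$$

Put $u=c_2/(4K_0)$, and take $L\ge K_0$ large. Then $\exp(ud\tau)$ does not increase in conditional mean while τ ≥ L. It follows that $\Pr(\tau_k>L+1)\le K(k+1)\exp(-ud)$.

With probability tending to one, therefore, $\mathbb E_kR\le K$ at all steps considered. For every unit v, $(v^Th)^2\ge c$ with probability at least c, so Markov's inequality for R gives the lower bound. The upper bound follows from R ≥ r.

*Both cases.* Fix k. Let $G_L$ and $\Theta_L$ be the sums of $h_jh_j^T/R_j$ and of $\vartheta_j$ over the L steps before k. By Lemma 1(c) and a union bound, with probability tending to one,

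$$cLI\preceq G_L\preceq KLI\qquad\text{whenever }L\ge L_0:=\lceil Kd\rceil. \tag{24}$$

For Q ≡ 0, this already gives $p_k\le K/(k+d)$.

To allow L > k, extend the recursion to negative times, with information increment I and $\vartheta=p_0^2/(1+p_0)$. These steps keep $P=p_0I$, and (24) persists with new constants.

Now regard $h_j$, $R_j$, and $\vartheta_j$ as fixed. Then $P_k$ is the optimal error covariance in a linear random-walk model, and the classical Gramian argument [23] applies. Weighted least squares on the last L measurements has error covariance

$$G_L^{-1}+\sum_j\vartheta_jG_L^{-1}G_{(j)}^2G_L^{-1},$$

where $G_{(j)}\preceq G_L$ are the partial sums. Hence $P_k\preceq K(1/L+\Theta_L)I$ for $L\ge L_0$.

In the other direction, $v^TP_k^{-1}v$ is the minimum, over paths with $v_k=v$, of

$$v_{k-L}^TP_{k-L}^{-1}v_{k-L}+\sum_{j=k-L}^{k-1}\Big[\frac{(h_j^Tv_j)^2}{R_j}+\frac{|v_{j+1}-v_j|^2}{\vartheta_j}\Big].$$

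At negative times the measurement term is $|v_j|^2$, and $\vartheta_j=0$ forces a zero increment. The path that starts at zero and has increments $\vartheta_jv/\Theta_L$ gives $P_k^{-1}\preceq(1/\Theta_L+KL)I$.

Choose the least $L\ge L_0$ with $L\Theta_L\ge1$. Then $P_k\succeq(c/L)I$. If $L=L_0$, then $\Theta_L\le K/L$ by (21). Otherwise $\Theta_{L-1}<1/(L-1)$. Either way $P_k\preceq(K/L)I$, which proves the lemma. ■
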